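\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[Tuning the Explicit Binomial Confidence Interval]
{Sharp Limits for Tuning the Explicit Binomial Confidence Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The explicit binomial confidence interval of Chen, Zhou and Aravena contains a constant $\theta$ and becomes shorter as $\theta$ grows. We ask how large $\theta$ can be if the coverage probability must be at least $1-\delta$ for every sample size and every binomial parameter. For $\delta=0.05$ the exact condition is $\theta<2/5$. For $2^{-9}\le\delta\le 1/2$ one can take $\theta=2/\log_2(2/\delta)$, and this is best possible when $\delta$ is a power of two. As $\delta\to0$, the best constant satisfies $9/(4\theta)=Z^2+18Z^{-2}+O(Z^{-4})$, where $Z$ is the two-sided normal critical value. The same expansion holds when coverage is required for all independent observations in $[0,1]$. It follows from a sharp form of the Hoeffding--Massart inequality: as $z\to\infty$, the largest probability of a standardized deviation of absolute value at least $z$ is $1+9z^{-2}+O(z^{-4})$ times the normal probability.
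\end{abstract}

\maketitle

\section{Known Confidence Intervals}

The Clopper--Pearson interval \cite{CP} for a binomial parameter has guaranteed coverage probability, but its limits must be found numerically. Chen, Zhou and Aravena \cite{CZA} obtained the same guarantee from a formula with one square root. They observed that the formula is conservative, proposed three empirical values of its constant, and suggested that finer tuning would do better. Chen \cite{ChenOpt} later gave a computational approach to this optimization, and Wang \cite{Wang} showed how to compute the minimum coverage probability of a binomial interval. Such computations treat one sample size at a time. Our goal is to find how far the constant can be tuned for all sample sizes at once, so that the formula remains explicit.

Let $X_1,\dots,X_N$ be independent random variables with values in $[0,1]$. Put $K=\sum X_i$, $p=\E K/N$ and $q=1-p$, and assume $0<p<1$. In the \emph{binomial case} the $X_i$ are i.i.d.\ Bernoulli variables. We write $v(x)=x(1-x)$ and $\Psi=1-\Phi$, where $\Phi$ is the standard normal distribution function. For $\delta\in(0,1)$, the critical value $Z$ is defined by $\Psi(Z)=\delta/2$.

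\subsection{Explicit Confidence Limits}

For $\theta>0$, the interval of \cite{CZA} is the open interval $(\cL(K),\cU(K))$, where
\[
\cL(k),\ \cU(k)=\frac kN+\frac34\;\frac{1-\frac{2k}{N}\mp\sqrt{1+4\theta k(1-\frac kN)}}{1+\theta N}.
\]
Define
\[
z=\frac{3}{2\sqrt\theta},\qquad
T=\frac{\sqrt N\,(K/N-p)}{\sqrt{v\bigl((2p+K/N)/3\bigr)}}.
\]
The two limits are the roots in $p$ of $N(k/N-p)^2=z^2v((2p+k/N)/3)$. Hence the interval misses $p$ exactly when $|T|\ge z$. The statistic $T$ is strictly increasing in $K$, since with $\mu=(2p+K/N)/3$ its derivative has the sign of $\mu q+p(1-\mu)$.

The worst error probability and the best constant are
\[
\cE(\theta)=\sup_{N,p}\Pr\{|T|\ge z\},\qquad
\theta^*(\delta)=\sup\{\theta:\cE(\theta)\le\delta\},
\]
where the first supremum is over the binomial case. Taking it over all $N$ and all independent variables in $[0,1]$ defines $\cE_b$ and $\theta_b^*$. Both $\cE$ and $\cE_b$ are nondecreasing.

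The inequalities of Hoeffding \cite{Hoe} and Massart \cite{Mas} give
\begin{equation}\label{massart}
\cE(\theta)\le\cE_b(\theta)\le 2e^{-z^2/2}.
\end{equation}
This is the source of the rigorous constant $\theta=9/(8\ln\frac2\delta)$, used in \cite{CZA} for the binomial case and in \cite{ChenBdd} for bounded variables.

\subsection{Normal Tail Bounds}

The right side of (\ref{massart}) exceeds $2\Psi(z)$ by a factor of order $z$. Talagrand \cite{Tal} recovered this factor in Hoeffding's inequality, with a remainder of order the reciprocal standard deviation. Fan, Grama and Liu \cite{FGL} gave explicit constants for the remainder, together with lower bounds. For weighted sums of random signs, Pinelis \cite{Pin} proved a bound that is asymptotic to the normal tail, and Bentkus and Dzindzalieta \cite{BD} found the best constant multiple of that tail. In the binomial case, the inequalities of Alfers and Dinges \cite{AD} and Zubkov and Serov \cite{ZS} locate every quantile to within one count. Short \cite{Short} gives other closed-form bounds for binomial quantiles and proportions.

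The leading behavior $\cE_b(\theta)\sim2\Psi(z)$ is within reach of Talagrand's method. However, the distance between the best $z$ and $Z$ is decided by a fraction of one count, which these estimates do not resolve. Section 2 obtains exact values at ordinary confidence levels. Section 3 finds the sharp second term at high confidence levels, and shows that general bounded variables do not increase it.

\section{Rigorous Tuning}

This section concerns the binomial case.

\begin{theorem}\label{exact}
{\rm (i)} If $\frac15\le\theta\le1$, then $\cE(\theta)\le2^{1-2/\theta}$. Moreover,
\[
\cE(2/m)=2^{1-m}\quad\text{and}\quad\theta^*(2^{1-m})=2/m\qquad\text{for } m=2,3,\dots,10.
\]
{\rm (ii)} $\cE(\theta)\le0.05$ if and only if $\theta<\frac25$.
\end{theorem}

\begin{theorem}\label{all}
For all $N$, $p$ and $z>0$, each of $\Pr\{T\ge z\}$ and $\Pr\{T\le-z\}$ is at most
\[
\frac{1}{z\sqrt{2\pi}}\exp\Bigl(-\frac{z^2}{2}+\frac{11}{z^2}\Bigr).
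\]
Consequently, for every $\delta\in(0,1)$, we have $\cE(\theta)\le\delta$ when
\begin{equation}\label{rule}
\theta=\frac{9}{2\bigl(Z^2+\sqrt{Z^4+96}\bigr)}.
\end{equation}
\end{theorem}

\begin{remark}
The choice (\ref{rule}) is the solution of $z^2=Z^2+24/z^2$. By Theorem~\ref{sharp} below, the number $24$ cannot be replaced by any number less than $18$.
\end{remark}

The proofs rest on three lemmas. Their numerical steps are evaluations of elementary functions at stated points, and can be checked with a calculator. The first lemma gives the remainder in Massart's lower bound for
\[
H(a,p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}.
\]
Let $\xi$ have density $\frac29(2+\xi)$ on $[-2,1]$, and put
\[
c(x)=\E\frac{\xi^2}{1+x\xi},\qquad -1<x\le\tfrac12 .
\]
Then $\E\xi=0$. For $0\le x\le\frac12$ we have $c(x)=\sum_{j\ge0}c_jx^j$, where
\[
c_j=\E(-\xi)^{j+2}=\frac29\cdot\frac{2^{j+4}+(-1)^j(3j+11)}{(j+3)(j+4)}>0 .
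\]
The first values are $\frac12,\frac15,\frac35,\frac47,\frac{31}{28}$. Direct integration gives
\[
1+x^2c(x)=\frac{2}{3x}-\frac{2(1-2x)}{9x^2}\ln\frac{1+x}{1-2x},
\]
so that $c(\frac5{12})=0.8262\ldots$ and $c(\frac12)=\frac43$.

\begin{lemma}\label{remainder}
Let $0\le a<p<1$, and put
\[
\epsilon=p-a,\qquad \mu=\frac{2p+a}{3},\qquad \alpha=\frac{\epsilon}{3\mu},\qquad \beta=\frac{\epsilon}{3(1-\mu)}.
\]
Then $0<\alpha\le\frac12$, $0<\beta<1$, and
\[
H(a,p)=\frac{\epsilon^2(1+\Delta)}{2v(\mu)},\qquad\text{where}\quad
\Delta=\frac{\alpha^3c(\alpha)+\beta^3c(-\beta)}{\alpha+\beta}.
\]
Moreover, $c(\alpha)\ge\frac12$ and $c(-\beta)\ge0.476$.
\end{lemma}

\begin{proof}
The ranges of $\alpha$ and $\beta$ follow from
\begin{equation}\label{coords}
\begin{aligned}
p&=\mu(1+\alpha),& q&=(1-\mu)(1-\beta),\\
a&=\mu(1-2\alpha),\quad& 1-a&=(1-\mu)(1+2\beta).
\end{aligned}
\end{equation}
Since $\partial^2H/\partial a^2=1/v(a)$, Taylor's formula and the substitution $\xi=1-3t$ give
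\[
H(a,p)=\epsilon^2\int_0^1\frac{1-t}{v(p-t\epsilon)}\,dt
=\frac{\epsilon^2}{2v(\mu)}\,\E\frac{1}{(1+\alpha\xi)(1-\beta\xi)}.
\]
Now use partial fractions and $\E(1+x\xi)^{-1}=1+x^2c(x)$.

The power series shows $c(\alpha)\ge\frac12$. Applying $1/w\ge2b-b^2w$ with $w=1-\beta\xi>0$ and $b=1+\xi/5$ gives
\[
c(-\beta)\ge\frac12-\frac{3}{125}+\beta\Bigl(-\frac15+\frac6{25}-\frac4{175}\Bigr)\ge0.476.\qedhere
\]
\end{proof}

The next lemma compares $\Delta$ with the quantity
\[
A=\ln(1+\alpha)+\frac12\ln\frac{1+2\beta}{1-2\alpha},
\]
which will measure the effect of discreteness and skewness on a binomial tail.

\begin{lemma}\label{key}
If $\alpha\le\frac5{12}$, then $A^2\le22\Delta$. If $\alpha\ge\frac5{12}$, then $\Delta\ge0.1$. If $\alpha=\frac12$, then $\Delta\ge0.21$.
\end{lemma}

\begin{proof}
Put $\rho=\beta/\alpha$. By Lemma~\ref{remainder},
\begin{equation}\label{Dlow}
\Delta\ge\alpha^2\,\frac{c(\alpha)+0.476\rho^3}{1+\rho}.
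\end{equation}
The maximum of $b\rho-0.476\rho^3$ over $\rho\ge0$ is $\frac23b\sqrt{b/1.428}$. This is less than $0.25$ for $b=0.576$, and less than $0.43$ for $b=0.84$. Hence the fraction in (\ref{Dlow}) is at least $0.576$ when $c(\alpha)\ge0.826$, and at least $0.84$ when $c(\alpha)=\frac43$. Since $c$ increases on $[0,\frac12]$, the last two assertions follow.

For the first assertion, let
\[
\lambda(\alpha)=\frac{\ln(1+\alpha)-\frac12\ln(1-2\alpha)}{\alpha}=\sum_{j\ge0}\lambda_j\alpha^j,
\qquad\lambda_j=\frac{2^j+(-1)^j}{j+1}.
\]
For $j=1,2,3,4$ the ratios $\lambda_j/c_j$ are $\frac52,\frac{25}9,\frac{49}{16},\frac{476}{155}$. For $j\ge5$ we have $3j+11\le2^j$, so
\[
\frac{\lambda_j}{c_j}\ge\frac{31}{32}\cdot\frac9{34}\cdot\frac{(j+3)(j+4)}{j+1}\ge\frac{31}{32}\cdot\frac9{34}\cdot12>3.04 .
\]
Thus $3.04c_j-\lambda_j$ is positive for $j=1,2$ and negative for $j\ge3$. It follows that $\alpha^{-2}[3.04(c(\alpha)-\frac12)-(\lambda(\alpha)-2)]$ is decreasing. It is positive at $\alpha=\frac5{12}$, where $\lambda=2.9860\ldots$. Therefore
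\[
c(\alpha)\ge\frac12+\frac{\lambda(\alpha)-2}{3.04}\qquad\text{for }0\le\alpha\le\tfrac5{12}.
\]

Fix $\rho>0$. We have $A/\alpha=\lambda(\alpha)+g(\alpha)$ with $g(\alpha)=\int_0^\rho(1+2t\alpha)^{-1}dt$. By (\ref{Dlow}), it suffices to prove
\begin{equation}\label{convex}
22\Bigl(\frac12+\frac{\lambda-2}{3.04}+0.476\rho^3\Bigr)-(1+\rho)(\lambda+g)^2\ge0
\qquad\text{for }0\le\alpha\le\tfrac5{12}.
\end{equation}
The function $\lambda(\alpha)$ is increasing and convex, so $\alpha$ is a concave function of $\lambda$. The function $g$ is decreasing and convex in $\alpha$, so it is convex in $\lambda$. Hence the left side of (\ref{convex}) is concave in $\lambda$, and only the two endpoints need checking.

At $\alpha=0$ we have $\lambda+g=2+\rho$. Here (\ref{convex}) follows from $\frac{28}3<22\cdot0.476$ and
\[
28(1+\rho^3)-3(1+\rho)(2+\rho)^2=(1+\rho)(5\rho-4)^2 .
\]
At $\alpha=\frac5{12}$, the tangent at $\rho=0.8$ gives $g=1.2\ln(1+\frac56\rho)\le0.133+0.6\rho$. So the left side of (\ref{convex}) is at least
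\begin{align*}
&22(0.824+0.476\rho^3)-(1+\rho)(3.12+0.6\rho)^2\\
&\qquad=10.112\rho^3-4.104\rho^2-13.4784\rho+8.3936\\
&\qquad\ge10\rho^3-4.18\rho^2-13.52175\rho+8.3853\\
&\qquad=10(\rho-0.825)^2(\rho+1.232)\ge0.\qedhere
\end{align*}
\end{proof}

We call $\{T\le-z\}$ the \emph{lower tail} and $\{T\ge z\}$ the \emph{upper tail}. A nonempty lower tail has the form $\{K\le k\}$, and a nonempty upper tail has the form $\{K\ge N-k\}$. In either case we call the integer $k$ the \emph{depth} of the tail.

Write Stirling's formula as $n!=\sqrt{2\pi n}\,(n/e)^ne^{\eta_n}$. The numbers $\eta_n$ are positive and decreasing, and $\eta_1=1-\frac12\ln2\pi>0.081$.

\begin{lemma}\label{tail}
Let $y=z^2$, and let $P$ be the probability of a tail of depth $k$. If $k=0$, then
\begin{equation}\label{ta}
P\le e^{-0.605y}.
\end{equation}
If $k\ge1$, then either
\begin{equation}\label{tb}
P\le0.417\,e^{-0.55y},
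\end{equation}
or there is a number $A$ with $0<A\le\frac12\ln(\frac yk+\frac{17}4)$ such that
\begin{equation}\label{tc}
P\le\frac{e^{-y/2}}{\sqrt{2\pi y}}\exp\Bigl(A-\frac{yA^2}{44}-\eta_k\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we consider the lower tail. Put $a=k/N<p$. Decreasing $p$ toward $a$ increases $\Pr\{K\le k\}$, so we may assume that $T=-z$ at $K=k$. In the notation of Lemma~\ref{remainder}, we then have $y=N\epsilon^2/v(\mu)$ and $NH(a,p)=y(1+\Delta)/2$.

If $k=0$, then $P=e^{-NH(0,p)}$ and $\alpha=\frac12$. So (\ref{ta}) follows from Lemma~\ref{key}.

Let $k\ge1$ and $b_j=\Pr\{K=j\}$. De Moivre's identity (see \cite{DZ}), which is immediate by induction, states that
\[
\sum_{j\le k}(Np-j)b_j=(N-k)p\,b_k .
\]
Hence $P\le b_k\,p(1-a)/\epsilon$. Stirling's formula gives $b_k\le e^{-NH(a,p)-\eta_k}/\sqrt{2\pi Nv(a)}$. Using (\ref{coords}), we obtain
\begin{equation}\label{moivre}
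P\le\frac{1}{\sqrt{2\pi y}}\exp\Bigl(A-\eta_k-\frac{y(1+\Delta)}2\Bigr).
\end{equation}
Since $\mu=\beta/(\alpha+\beta)$, we also have $y/k=9\alpha(\alpha+\beta)/(1-2\alpha)$. This gives two expressions for $e^{2A}$:
\[
e^{2A}=\frac yk+1+4\alpha+\beta(2-\alpha)=\frac yk\cdot\frac{(1+\alpha)^2(1+2\beta)}{9\alpha(\alpha+\beta)}.
\]
If $\alpha\le\frac5{12}$, the first is at most $y/k+3+3\alpha\le y/k+\frac{17}4$. Then (\ref{tc}) follows from (\ref{moivre}) and Lemma~\ref{key}.

If $\alpha>\frac5{12}$, the second is at most $(\frac{17}{15})^2y/k$, because $\alpha(1+2\beta)\le\alpha+\beta$. Since $e^{-\eta_k}/\sqrt{2\pi k}\le1/e$, $\frac{17}{15e}<0.417$ and $\Delta\ge0.1$, we get (\ref{tb}).
\end{proof}

With these lemmas we can prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{exact}(i)]
Put $m=2/\theta$, not necessarily an integer. Then $y=9m/8$ lies in $[2.25,11.25]$, and $2^{-m}=e^{-\gamma y}$ with $\gamma=\frac89\ln2=0.61613\ldots$.

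We first show that a tail of depth $k\ge1$ has probability at most $2^{-m}$. In case (\ref{tb}) this holds because $0.417e^{11.25(\gamma-0.55)}<1$. In case (\ref{tc}) we need $J(y,A)\ge-\eta_k$, where
\[
J(y,A)=\tfrac12\ln(2\pi y)-(\gamma-\tfrac12)y+\frac{yA^2}{44}-A .
\]
This function is concave in $y$. It decreases in $A$ for $A\le22/y$, and $22/y>1.9$. So on each range of $y$ we may replace $A$ by an upper bound $\bar A$ from Lemma~\ref{tail} and check the endpoints:
\[
\begin{array}{c|c|c|c|c}
k&[y_1,y_2]&\bar A&J(y_1,\bar A)>&J(y_2,\bar A)>\\ \hline
\ge1&[2.25,\,4.5]&1.085&0.03&0.18\\
\ge2&[4.5,\,11.25]&1.146&0.13&0.01\\
1&[4.5,\,11.25]&1.371&-0.04&-0.07
\end{array}
\]
As $\eta_k>0$ and $\eta_1>0.081$, the claim follows.

The lower tail is nonempty exactly when $p\ge p_N$, and the upper tail exactly when $q\ge p_N$, where
\[
p_N=\cU(0)=\frac{3}{2(1+\theta N)}.
\]
If $N<m$, then $p_N>\frac12$ and at most one tail is nonempty. Its probability is at most $\max\{2^{-m},e^{-0.605y}\}$. This is less than $2^{1-m}$, because $11.25(\gamma-0.605)<\ln2$.

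If $N\ge m$, a tail of depth $0$ has probability at most
\[
w_N=(1-p_N)^N=e^{-m\psi(N/m)},\qquad\psi(x)=x\ln\frac{4x+2}{4x-1}.
\]
The inequality $\ln t\ge2(t-1)/(t+1)$ for $t\ge1$ gives
\[
\psi'(x)\ge\frac{6}{8x+1}-\frac{6x}{8x^2+2x-1}\ge0\qquad\text{for }x\ge1 .
\]
Thus $w_N$ is nonincreasing for $N\ge m$, and $w_N\le e^{-m\psi(1)}=2^{-m}$. Each tail now has probability at most $2^{-m}$, which proves $\cE(\theta)\le2^{1-m}$.

Finally, let $m\ge2$ be an integer and $\theta\ge2/m$. Take $N=m$ and $p=p_N\le\frac12$. The interval misses $p$ both for $K=0$ and for $K=N$. Hence $\cE(\theta)\ge p^m+q^m\ge2^{1-m}$, and the last inequality is strict when $\theta>2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}(ii)]
For $\theta\ge\frac25$, part (i) gives $\cE(\theta)\ge\frac1{16}>0.05$. For $\theta<\frac25$, each tail is contained in the corresponding tail for $\theta=\frac25$, that is, for $y=\frac{45}8$.

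At this $y$, the bound (\ref{ta}) is less than $0.034$ and (\ref{tb}) is less than $0.019$. In (\ref{tc}) we use $A\le1.146$ and $\eta_1>0.081$ for $k=1$, $A\le1$ for $k=2$, and $A\le0.907$ for $k\ge3$. This gives
\begin{equation}\label{depth}
P<0.025\quad\text{for }k\ge1,\qquad P<0.0226\quad\text{for }k\ge3.
\end{equation}
If $N\le5$ and $\theta<\frac25$, then $p_N>\frac12$. At most one tail is nonempty, and the error probability is less than $0.034$.

It remains to treat $N\ge6$, and for this we take $\theta=\frac25$. There is nothing to prove unless some tail has probability greater than $\frac1{40}$. By (\ref{depth}) and symmetry we may assume that this tail is $\{K=0\}$. Its probability is at most $w_N$, and
\begin{equation}\label{range}
\frac{15}{4N+10}=p_N\le p<1-40^{-1/N}.
\end{equation}

If $N\ge13$, then $w_N\le w_{13}<0.0274$ and $p<\frac14$. At $K=N-3$ we have $T\ge2\sqrt{13}\,(\frac{10}{13}-\frac14)>z$, so the upper tail has depth at least $3$. By (\ref{depth}) the error probability is less than $0.05$.

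If $N=7$, then $0.39<p<0.41$ and $\cL(5)<0.28$. So the error probability is at most $q^7+7p^6-6p^7$. This function is convex on $[0.39,0.41]$ and less than $0.048$ at both ends.

The other cases are in the next table. In each, $\cL(j-1)<p_N$, so the upper tail is contained in $\{K\ge j\}$. The probability of this event increases with $p$, and is evaluated at the stated upper bound for $p$, which comes from (\ref{range}).
\[
\begin{array}{c|cccccc}
N&6&8&9&10&11&12\\ \hline
j&6&7&7&7&7&7\\
\cL(j-1)<&0.35&0.34&0.28&0.25&0.22&0.19\\
p_N>&0.44&0.35&0.32&0.29&0.27&0.25\\
p<&0.46&0.37&0.34&0.31&0.29&0.265\\
\Pr\{K\ge j\}<&0.010&0.006&0.010&0.013&0.018&0.020
\end{array}
\]
Since $w_6<0.031$, and $w_N\le w_8<0.030$ for $N\ge8$, the error probability is less than $0.05$ in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
For a nonempty tail put $R=\ln(\sqrt{2\pi y}\,e^{y/2}P)$. We must show $R\le11/y$. In case (\ref{tc}) this follows from $A-yA^2/44\le11/y$.

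In cases (\ref{ta}) and (\ref{tb}), bound $\frac12\ln(2\pi y)$ by its tangent at $y=12.5$ and at $y=20$ respectively. This gives $R\le1.682-0.065y$ and $R\le1.043-0.025y$. Both are at most $11/y$, because $2\sqrt{11\cdot0.065}>1.69$ and $2\sqrt{11\cdot0.025}>1.048$.

The function
\[
M(x)=e^{x^2/2}\Psi(x)
\]
is decreasing, and the classical bound for Mills' ratio states that $1/(x\sqrt{2\pi})\le(1+x^{-2})M(x)$. Under (\ref{rule}) we have $z^2=Z^2+24/z^2$, and therefore
\[
\cE(\theta)\le2M(z)\,e^{-z^2/2+12/z^2}\le2M(Z)\,e^{-Z^2/2}=\delta.\qedhere
\]
\end{proof}

\section{High Confidence Levels and Bounded Variables}

At the dyadic levels of Theorem~\ref{exact}, a worst case is a short run of equal tosses of a fair coin. At high confidence levels the fair coin is still worst to second order, but with a sample size of order $z^6$. All implied constants in this section are absolute.

\begin{theorem}\label{sharp}
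As $z=3/(2\sqrt\theta)\to\infty$, both $\cE(\theta)$ and $\cE_b(\theta)$ have the form
\begin{equation}\label{two}
2\Psi(z)\Bigl(1+\frac9{z^2}+O(z^{-4})\Bigr).
\end{equation}
The supremum of $\Pr\{T\ge z\}$ over all $N$, whether in the binomial case or for all independent variables in $[0,1]$, has the form
\begin{equation}\label{one}
\Psi(z)\Bigl(1+\frac{28}{3z^2}+O(z^{-4})\Bigr).
\end{equation}
As $\delta\to0$, both $\theta=\theta^*(\delta)$ and $\theta=\theta_b^*(\delta)$ satisfy
\begin{equation}\label{best}
\frac{9}{4\theta}=Z^2+\frac{18}{Z^2}+O(Z^{-4}).
\end{equation}
\end{theorem}

\begin{remark}
The proof attains (\ref{two}) with $p=\frac12$ and $N\sim z^6/324$. It attains (\ref{one}) with $p=\frac59$ and $N\sim z^6/320$. For comparison with (\ref{best}), the rigorous constant of \cite{CZA} has $9/(4\theta)=Z^2+\ln(2\pi Z^2)+o(1)$.
\end{remark}

\begin{remark}
The weight $\frac13$ in the denominator of $T$ is essential. For any other fixed weight $w\in[0,1]$, including Wilson's $w=0$ and Wald's $w=1$,
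\[
\frac{2H(p+\epsilon,p)\,v(p+w\epsilon)}{\epsilon^2}=1+\Bigl(w-\frac13\Bigr)\frac{q-p}{pq}\,\epsilon+o(\epsilon).
\]
This is less than $1$ for suitable $p\ne\frac12$ and rational $p+\epsilon$. By Stirling's formula, along a sequence of $N$ the single outcome $K=N(p+\epsilon)$ then has probability exceeding the normal tail by a factor exponential in $z^2$.
\end{remark}

The proof uses Cram\'er's change of measure, as in \cite{Tal,FGL,Pin}. In place of the Berry--Esseen inequality we use a majorant that is exact on the integers. For $h>0$, let $f(w)=e^{-hw}$ for $w\ge0$ and $f(w)=0$ for $w<0$. The next result is from Graham and Vaaler \cite{GV}. Its upper estimate holds because their extremal majorant and minorant of $f$ differ by $(\sin\pi w/\pi w)^2$.

\begin{lemma}\label{GV}
There is an entire function $F$ of exponential type at most $2\pi$ such that $F=f$ on the integers, $\int_{\mathbb R}F=1/(1-e^{-h})$, and
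\[
0\le F(w)-f(w)\le\Bigl(\frac{\sin\pi w}{\pi w}\Bigr)^2\qquad\text{for all real }w .
\]
\end{lemma}

\begin{lemma}\label{local}
Let $W$ be a sum of independent centered variables, each taking values in an interval of length $1$, and let $\sigma^2$ be its variance. If $0<h\le1$ and $x=h\sigma\ge1$, then
\[
\E f(W)\le\E F(W)=M(x)\Bigl(1+\frac h2+O(h^2+hx^{-2})\Bigr).
\]
The inequality is an equality if $W$ is integer valued.
\end{lemma}

\begin{proof}
Only the expansion needs proof. Put $G=F-f$ and $\widehat F(t)=\int F(w)e^{-itw}dw$. Then
\[
\widehat F(t)=\frac1{h+it}+\widehat G(t),\qquad\widehat G(0)=\frac12+O(h),\qquad|\widehat G|\le1 .
\]
Since $\int|w|^{2/3}G(w)\,dw=O(1)$, we have $\widehat G(t)-\widehat G(t')=O(|t-t'|^{2/3})$. By the Paley--Wiener theorem, the continuous function $\widehat F$ vanishes for $|t|\ge2\pi$. If $\varphi$ is the characteristic function of $W$, then
\[
\E F(W)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\widehat F(t)\varphi(t)\,dt .
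\]

Let $Y$ be the difference of two independent copies of one summand, so that $|Y|\le1$. The sine is concave on $[0,\pi]$, so $1-\cos tY\ge Y^2(1-\cos t)$ for $|t|\le2\pi$. Taking expectations and multiplying over the summands gives
\[
|\varphi(t)|\le e^{-\sigma^2(1-\cos t)}\qquad\text{for }|t|\le2\pi .
\]
Fix a small absolute $t_0>0$. On $t_0\le|t|\le2\pi$ we have $\widehat F(t)=O((2\pi-|t|)^{2/3})$. This range therefore contributes $O(\sigma^{-5/3})$.

On $|t|\le t_0$ we have $\ln\varphi(t)=-\sigma^2t^2/2-i\kappa_3t^3/6+O(\sigma^2t^4)$, where $\kappa_3=\E W^3$ and $|\kappa_3|\le\sigma^2$. Thus
\[
\varphi(t)=e^{-\sigma^2t^2/2}\Bigl(1-\frac{i\kappa_3t^3}6\Bigr)+O\bigl((\sigma^2t^4+\sigma^4t^6)e^{-\sigma^2t^2/4}\bigr).
\]
As $\widehat F(t)=O(1/|t|)$, the remainder contributes $O(\sigma^{-2})$. Extending the integrals of the other terms to the whole line also costs $O(\sigma^{-2})$. These integrals are
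\begin{align*}
\frac1{2\pi}\int\frac{e^{-\sigma^2t^2/2}}{h+it}\,dt&=M(x),\\
\frac{-i\kappa_3}{12\pi}\int\frac{t^3e^{-\sigma^2t^2/2}}{h+it}\,dt
&=-\frac{\kappa_3}{12\pi}\int\frac{t^4e^{-\sigma^2t^2/2}}{h^2+t^2}\,dt=O(\sigma^{-1}x^{-2}),\\
\frac1{2\pi}\int\widehat G(t)e^{-\sigma^2t^2/2}\Bigl(1-\frac{i\kappa_3t^3}6\Bigr)dt
&=\frac{\frac12+O(h)}{\sigma\sqrt{2\pi}}+O(\sigma^{-5/3}).
\end{align*}
Since $\sigma^{-2/3}=h^{2/3}(x^{-2})^{1/3}\le h+x^{-2}$, we obtain
\[
\E F(W)=M(x)+\frac{h}{x\sqrt{2\pi}}\Bigl(\frac12+O(h+x^{-2})\Bigr).
\]
It remains to use $1/(x\sqrt{2\pi})=M(x)(1+O(x^{-2}))$.
\end{proof}

\begin{lemma}\label{skew}
Let $p_i=\E X_i$, and let $B$ be the variance of $K$. Then $B\le Npq$ and
\[
\Bigl|\sum\E(X_i-p_i)^3-(q-p)B\Bigr|\le3(Npq-B).
\]
\end{lemma}

\begin{proof}
Put $e_i=\E v(X_i)\ge0$. The variance of $X_i$ is $\sigma_i^2=v(p_i)-e_i$, so
\[
Npq-B=\sum(p_i-p)^2+\sum e_i .
\]
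Multiply the identity $(X_i-p_i)^2=(1-2p_i)(X_i-p_i)+v(p_i)-v(X_i)$ by $X_i-p_i$ and take expectations. This gives $|\E(X_i-p_i)^3-(1-2p_i)\sigma_i^2|\le e_i$. Also,
\[
\sum(1-2p_i)\sigma_i^2-(q-p)B=-2\sum(p_i-p)\bigl(v(p_i)-v(p)-e_i\bigr),
\]
which is at most $2(Npq-B)$ in absolute value.
\end{proof}

\begin{lemma}\label{profile}
Put
\[
Q=\frac{\Pr\{T\ge z\}}{\Psi(z)},\qquad s=\frac{z^3}{\sqrt{Npq}},\qquad
g_p(s)=\frac{1+p}3\,s-\frac{1-3pq}{36}\,s^2 .
\]
Let $z$ exceed a sufficiently large absolute constant. If $s>400$, then $Q\le1$. If $s\le400$, then
\begin{equation}\label{prof}
Q\le1+g_p(s)z^{-2}+O(z^{-4}).
\end{equation}
In the binomial case, if $s\le400$ and $z$ is a possible value of $T$, then (\ref{prof}) holds with equality.
\end{lemma}

\begin{proof}
We may assume that $T=z$ at $K/N=p+\epsilon$ for some $0<\epsilon\le q$, since otherwise $Q=0$. Put
\[
d=N\epsilon,\qquad\mu=p+\epsilon/3,\qquad u=\epsilon/v(\mu).
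\]
Then $z^2=du=Nv(\mu)u^2$ and $pq=v(\mu)(1+O(u))$. By concavity, $v(\mu)\ge\frac23pq$.

Apply Lemma~\ref{remainder} to the pair $(q-\epsilon,q)$, for which $\alpha=u\mu/3$ and $\beta=u(1-\mu)/3$. It gives $2NH(p+\epsilon,p)=z^2(1+\Delta)$, where $\Delta\ge u^2/80$ and
\begin{equation}\label{Dexp}
\Delta=\frac{1-3pq}{18}\,u^2+O(u^3)\qquad\text{for }u\le1 .
\end{equation}
Let $\Lambda(\tau)=\ln\E e^{\tau(K-Np)}$. Hoeffding's bound \cite[Theorem 1 and its proof]{Hoe} states that
\begin{equation}\label{hoe}
\Pr\{T\ge z\}\le\inf_{\tau>0}e^{\Lambda(\tau)-\tau d}\le e^{-NH(p+\epsilon,p)}=e^{-z^2(1+\Delta)/2}.
\end{equation}

Let $u_0$ be a small absolute constant, to be fixed below. If $u>u_0$, then (\ref{hoe}) gives $Q\le\frac12$ for large $z$. If $u\le u_0$ and $B\le Nv(\mu)/2$, the same conclusion follows from Bernstein's inequality
\[
\Pr\{K-Np\ge d\}\le\exp\Bigl(-\frac{d^2}{2B+2d/3}\Bigr)\le\exp\Bigl(-\frac{z^2}{1+2u/3}\Bigr).
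\]
So assume $u\le u_0$ and $B>Nv(\mu)/2$. Then $\frac23u\le d/B\le2u$.

The derivatives of $\Lambda$ of order at least two are sums of cumulants of variables in $[0,1]$. Hence $|\Lambda'''|\le\Lambda''$ and $|\Lambda^{(4)}|\le\Lambda''$, and so $Be^{-\tau}\le\Lambda''(\tau)\le Be^\tau$ for $\tau\ge0$. Thus $\Lambda'(h)=d$ has a root $h=(d/B)(1+O(u))$. Define $\sigma,x,r>0$ and $\kappa,D$ by
\[
\sigma^2=\Lambda''(h),\quad x=h\sigma,\quad\kappa=\frac{\Lambda'''(0)}B,\quad
r^2=2(hd-\Lambda(h))=z^2(1+D).
\]
By (\ref{hoe}), $D\ge\Delta$. Expanding $0=\Lambda(0)$ about $h$ gives
\begin{equation}\label{rx}
r^2=x^2\Bigl(1-\frac{h\kappa}3+O(u^2)\Bigr),\qquad\text{where}\quad x^2=\frac{d^2}B(1+O(u))\asymp z^2 .
\end{equation}
In particular $Npq/B=1+D+O(u)$. A deficit in variance therefore produces a gain in the exponent. With Lemma~\ref{skew} we get
\begin{equation}\label{stab}
\kappa=q-p+O(D+u),\qquad h=u\,(1+O(D+u)).
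\end{equation}

Under the measure with density $e^{h(K-Np)-\Lambda(h)}$, the variable $W=K-Np-d$ satisfies the hypotheses of Lemma~\ref{local}. The probability $\Pr\{T\ge z\}$ is $e^{-r^2/2}$ times the expectation of $f(W)$ under this measure. Hence
\[
\ln Q\le-\frac{z^2D}2+\ln\frac{M(x)}{M(r)}+\ln\frac{M(r)}{M(z)}+\frac h2+O(u^2+uz^{-2}).
\]
The third term is nonpositive, since $r\ge z$. By (\ref{rx}) and $(\ln M)'(x)=-x^{-1}+O(x^{-3})$, the second term is $-h\kappa/6+O(u^2+uz^{-2})$. Now (\ref{stab}) gives, with an absolute $C$,
\[
\ln Q\le\frac{1+p}3\,u-\frac{z^2D}2+C(uD+u^2+uz^{-2}).
\]
For large $z$ the right side decreases in $D$, so we may replace $D$ by $\Delta$. Put $t=z^2u$, and note that $t=s\sqrt{pq/v(\mu)}=s(1+O(u))$. By (\ref{Dexp}),
\begin{equation}\label{final}
\ln Q\le g_p(t)z^{-2}+C'(t+t^2+t^3)z^{-4},
\end{equation}
where $C'$ does not depend on $u_0$ once $u_0$ is small.

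If $s>400$, then $t\ge200$ and $g_p(t)\le\frac23t-\frac{t^2}{144}\le-\frac{t^2}{300}$. The last term of (\ref{final}) is then at most $3C'u_0t^2z^{-2}$. Choosing $u_0\le1/(900C')$ gives $Q\le1$. If $s\le400$, then $t=s+O(z^{-2})$, and (\ref{prof}) follows.

Under the hypotheses of the last assertion, $u=O(z^{-2})$ and $B=Npq$, so neither of the discarded cases occurs. Also $W$ is integer valued, $D=\Delta=O(z^{-4})$, and $\ln(M(r)/M(z))=O(z^{-4})$. Every estimate of $\ln Q$ above is then an equality up to $O(z^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Replacing each $X_i$ by $1-X_i$ changes the sign of $T$, exchanges $p$ and $q$, and preserves $s$. The upper bounds in (\ref{two}) and (\ref{one}) therefore follow from Lemma~\ref{profile} and
\[
\frac{g_p(s)+g_q(s)}2\le\frac s2-\frac{s^2}{144}\le9,\qquad
g_p(s)\le\frac{(1+p)^2}{1-3pq}=\frac{28}3-\frac{(9p-5)^2}{3(1-3pq)}.
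\]

For the lower bounds, take the binomial case with $p=\frac12$ or $p=\frac59$. Note that $g_{1/2}(36)=9$ and $g_{5/9}(36)=\frac{28}3$. We must arrange that $s$ is near $36$ and that the threshold for $K$ is just below an integer.

For real $N$, the threshold is $Np+d(N)$, where $d(N)$ is the positive root of
\[
d^2=z^2\Bigl(Npq+\frac{(q-p)d}3-\frac{d^2}{9N}\Bigr).
\]
For $N\asymp z^6$ we have $d\asymp z^4$, and implicit differentiation gives $d'(N)\asymp z^{-2}$. Let $N$ run through the multiples of $18$ above $z^6/(1296pq)$, so that $Np$ is an integer. Within $O(z^2)$ steps $d(N)$ crosses an integer. So there is such an $N$ with
\[
N=\frac{z^6}{1296\,pq}+O(z^2),\qquad 0\le\lceil d(N)\rceil-d(N)=O(z^{-2}).
\]
Let $z'$ be the value of $T$ at $K=Np+\lceil d(N)\rceil$. Since $\partial T/\partial K=O(N^{-1/2})$, we have $0\le z'-z=O(z^{-5})$. Therefore
\[
\Psi(z')=\Psi(z)(1+O(z^{-4})),\qquad \frac{z'^3}{\sqrt{Npq}}=36+O(z^{-4}).
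\]
The equality case of Lemma~\ref{profile}, applied at $z'$, gives
\[
\Pr\{T\ge z\}=\Pr\{T\ge z'\}=\Psi(z)\bigl(1+g_p(36)z^{-2}+O(z^{-4})\bigr).
\]
For $p=\frac12$ the two tails have equal probability. This proves (\ref{two}) and (\ref{one}).

Finally, take $z^2=Z^2+18Z^{-2}+bZ^{-4}$ with $|b|\le Z^2$. Then $M(z)/M(Z)=1+O(Z^{-4})$, and (\ref{two}) gives
\[
\ln\frac{\cE(\theta)}\delta=-\frac b{2Z^4}+O(Z^{-4})
\]
uniformly in $b$. For a sufficiently large absolute $b_0$, this is negative at $b=b_0$ and positive at $b=-b_0$. The same holds for $\cE_b$. Since both functions are monotone, (\ref{best}) follows.
\end{proof}

\section{Numerical Values and Empirical Formulas}

The table compares the constants of \cite{CZA} with the results of Section 2.
\[
\begin{array}{c|c|c|c|c}
\delta&\text{rigorous }\theta&\text{best constant}&\text{empirical }\theta&\text{its minimum coverage}\\ \hline
0.05&0.305&\theta^*=2/5&1/2&7/8\\
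0.01&0.212&0.261<\theta^*\le2/7&1/3&31/32\\
0.001&0.148&0.176<\theta^*\le1/5&1/5&511/512
\end{array}
\]
The bound $0.176$ comes from Theorem~\ref{all}. The other new entries come from Theorem~\ref{exact}. We have not determined $\theta^*(0.01)$ or $\theta^*(0.001)$ exactly.

The three empirical constants, which \cite{CZA} pairs with approximate coverage statements, are $2/m$ for $m=4,6,10$. Theorem~\ref{exact} therefore gives their minimum coverage probabilities exactly, and none reaches its nominal level. These minima refer to the open intervals used in \cite{CZA}. The value of $\theta^*(\delta)$ is the same for closed intervals, because $\{|T|>z\}$ contains $\{|T|\ge z'\}$ for every $z'>z$.

For fixed $\delta$, let $N\to\infty$ with $k/N$ tending to a point of $(0,1)$. The ratio of the width of the explicit interval to that of the Clopper--Pearson interval then tends to $z/Z$. At the $95\%$ level, tuning reduces this ratio from about $1.39$ to about $1.21$, and no constant valid for all $N$ reduces it further. As $\delta\to0$, the infimum of the ratio over such constants is $1+9Z^{-4}+O(Z^{-6})$.

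\begin{thebibliography}{99}

\bibitem{AD} D. Alfers and H. Dinges, A normal approximation for Beta and Gamma tail probabilities, \emph{Z. Wahrsch. Verw. Gebiete} 65 (1984), 399--420.

\bibitem{BD} V. Bentkus and D. Dzindzalieta, A tight Gaussian bound for weighted sums of Rademacher random variables, arXiv:1307.3451.

\bibitem{ChenBdd} X. Chen, Confidence interval for the mean of a bounded random variable and its applications in point estimation, arXiv:0802.3458.

\bibitem{ChenOpt} X. Chen, Optimal explicit binomial confidence interval with guaranteed coverage probability, arXiv:0804.1393.

\bibitem{CZA} X. Chen, K. Zhou and J. L. Aravena, Explicit formula for constructing binomial confidence interval with guaranteed coverage probability, arXiv:0707.0837.

\bibitem{CP} C. J. Clopper and E. S. Pearson, The use of confidence or fiducial limits illustrated in the case of the binomial, \emph{Biometrika} 26 (1934), 404--413.

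\bibitem{DZ} P. Diaconis and S. Zabell, Closed form summation for classical distributions: variations on a theme of de Moivre, \emph{Statist. Sci.} 6 (1991), 284--302.

\bibitem{FGL} X. Fan, I. Grama and Q. Liu, Sharp large deviation probabilities for sums of independent bounded random variables, arXiv:1206.2501.

\bibitem{GV} S. W. Graham and J. D. Vaaler, A class of extremal functions for the Fourier transform, \emph{Trans. Amer. Math. Soc.} 265 (1981), 283--302.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Mas} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, \emph{Ann. Probab.} 18 (1990), 1269--1283.

\bibitem{Pin} I. Pinelis, An asymptotically Gaussian bound on the Rademacher tails, arXiv:1007.2137.

\bibitem{Short} M. Short, On binomial quantile and proportion bounds: with applications in engineering and informatics, \emph{Comm. Statist. Theory Methods} 52 (2023).

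\bibitem{Tal} M. Talagrand, The missing factor in Hoeffding's inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 689--702.

\bibitem{Wang} H. Wang, Exact confidence coefficients of confidence intervals for a binomial proportion, \emph{Statist. Sinica} 17 (2007), 361--368.

\bibitem{ZS} A. M. Zubkov and A. A. Serov, A full proof of universal inequalities for the distribution function of the binomial law, arXiv:1207.3838.

\end{thebibliography}

\end{document}
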